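\documentclass[10pt,a4paper]{article}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dg}{dg}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tS}{\widetilde{\Sigma}}
\newcommand{\T}{^{\mathrm t}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\am}{\mathfrak{a}}

\title{The exact nugget for Gaussian likelihoods based on rounded or interpolated covariance functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaussian likelihoods are computed from covariance functions that have been rounded or interpolated. On a dense design the resulting matrix can be indefinite, and the likelihood is biased long before this happens. We show that one particular nugget removes the bias. It solves an equation that involves only the approximate matrix and the error variances, and it leads to a corrected likelihood without tuning parameters. An explicit index $\gamma$ governs the problem: the approximate matrix is indefinite for $\gamma>1/4$, while the corrected estimator of the variance is $\sqrt n$-consistent and asymptotically normal for $\gamma<1$. We prove this for independent errors. We also prove it, without any probabilistic model for the errors, for rounding to nearest and for linear interpolation of sufficiently smooth covariance functions on a randomly perturbed infill grid. For smoothness $\alpha$ in dimension $d$, the sharp accuracy threshold for efficiency is $n^{-3/4-2\alpha/d}$ without the correction and $n^{-1/2-2\alpha/d}$ with it.\\[2mm]
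\emph{Keywords:} Gaussian random fields, likelihood approximations, infill asymptotics, nugget effect, rounding errors, random matrices.
\end{abstract}

\section{Introduction}

\subsection{On covariance approximations and asymptotic frameworks}

Furrer and Hediger \cite{FH} studied maximum likelihood (ML) estimation when a covariance function $\phi$ is replaced by an approximation $\tilde\phi$ that need not be positive-definite. Their examples include linear interpolation and an added nugget. They posed three questions. When does the approximate matrix $\tS$ stay close to the covariance matrix $\Sigma$ and remain positive-definite? How should a likelihood be built from it? When is the resulting estimator consistent and asymptotically normal?

Their answers concern an increasing domain. There the spectrum of $\Sigma$ is bounded away from zero, so that their truncated likelihood, defined through a pseudo-determinant and a pseudo-inverse, is eventually the ordinary likelihood with $\tS$ plugged in. Under infill asymptotics the smallest eigenvalue of $\Sigma$ tends to zero polynomially, and each row contains of order $n$ errors. This is the regime in which approximate matrices become indefinite and nuggets are added by trial and error. We treat the three questions in this regime.

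\subsection{Matrices with small entrywise errors}

Finite precision in Gaussian process computations is studied in \cite{MPW}, and in \cite{Sco}, where failure of the Cholesky factorization is modelled as a constraint on the parameters. Probabilistic error analysis \cite{HM} explains why many rounding errors partly cancel, but it assumes that they are centered and independent. The errors made in rounding or interpolating a covariance function are not independent: all $n(n-1)/2$ of them are functions of $n$ locations.

For independent errors of equal variance, the limiting spectrum of $\tS$ goes back to Pastur \cite{Pas}. Free deconvolution \cite{ATV} inverts this relation, and \cite{LY,EY} improve on the inverse of a noisy matrix by shrinking or shifting it. For ML estimation one needs more: the error in the normalized log-likelihood must be controlled at order $n^{-1/2}$, and no eigenvalue may cross zero.

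\subsection{Motivation}

Suppose that $\tS-\Sigma$ has independent centered entries of variance $v$, and put $P=\Sigma^{-1}$. A formal second-order expansion gives
\[
\E\,\tS^{-1}\approx P+v(\tr P)P^2\approx\big(\Sigma-v(\tr P)I\big)^{-1}.
\]
This suggests adding the nugget $v\tr P$. Since $P$ is not available, we solve
\begin{equation}\label{scalar}
\delta=v\tr(\tS+\delta I)^{-1},\qquad \tS+\delta I\succ0 .
\end{equation}
By monotonicity, there is exactly one solution for every symmetric $\tS$ and every $v>0$. For data $Z$, we then replace $\log\det\Sigma+Z\T PZ$ by
\begin{equation}\label{scalarlik}
\log\det(\tS+\delta I)-\frac{\delta^2}{2v}+Z\T(\tS+\delta I)^{-1}Z .
\end{equation}
This correction turns out to work well beyond the range of the expansion, even for indefinite $\tS$.

Equation \eqref{scalar} is the subordination equation of free deconvolution, evaluated at the origin. The middle term of \eqref{scalarlik} is an analogue of the Onsager term of Thouless, Anderson and Palmer \cite{TAP}, and our condition $\gamma<1$ is an analogue of Plefka's condition \cite{Ple}.

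\subsection{Framework and contribution}

We allow unequal error variances, so that the nugget varies with the location. The relevant index $\gamma$ equals $v\tr P^2$ in the case above. Our results are the following.
\begin{itemize}
\item The matrix $\tS$ is indefinite for $\gamma>1/4$. For $\gamma<1$ the corrected matrix lies between two constant multiples of $\Sigma$.
\item For $\gamma<1$ the corrected log-likelihood, divided by $n$, has bias $o(n^{-1/2})$. The corrected estimator of the variance is asymptotically normal, with an explicit variance that diverges as $\gamma\uparrow1$.
\item On an infill grid, the uncorrected estimator needs $\gamma=o(n^{-1/2})$ to be efficient. The corrected estimator needs only $\gamma\to0$.
\item For smooth fields, all of this holds for \emph{deterministic} rounding and interpolation.
\end{itemize}

The last point is the main difficulty. We show that the randomness in a single location makes a whole row of errors look independent to polynomials of degree eight, and that this suffices to control both the extreme eigenvalues and the determinant. The proof uses sharp matrix concentration \cite{BBH,BH,Leh}, Lindeberg's replacement method \cite{Cha}, the method of characteristics for resolvents \cite{SW}, and a second-moment computation familiar from low-degree testing \cite{KWB}.

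\subsection{Structure of the article}

Sections~\ref{s2} and~\ref{s3} give the setting. Section~\ref{s4} treats the matrices and Section~\ref{s5} the estimators. Section~\ref{s6} specializes to generalized Wendland and Mat\'ern functions. Section~\ref{s7} deals with coarser approximations, and Section~\ref{s8} with limitations. Supporting results are stated in Appendix~\ref{sA}, and Appendix~\ref{sB} contains the proofs.

\section{Context}\label{s2}

\subsection{Primary notation}

For vectors, $\|x\|$ and $|x|_\infty$ are the Euclidean and maximum norms. For matrices, $\|A\|$, $\|A\|_F$ and $\|A\|_\infty$ are the spectral norm, the Frobenius norm and the largest absolute row sum. We write $A\circ B$ for the entrywise product, $\dg A$ for the vector of diagonal entries, $D(x)$ for the diagonal matrix with diagonal $x$, and $\one$ for the vector of ones. An integer nearest to $x$ is denoted by $[x]$.

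Dependence on $n$ is suppressed. The positive constants $c,C$ may change from line to line and depend only on the fixed constants in the hypotheses. \emph{With high probability} (w.h.p.) means outside an event of probability at most $Cn^{-c}$.

Four symmetric $n\times n$ matrices appear throughout: the model covariance $\Sigma\succ0$, its approximation $\tS$, the matrix $V=(v_{ij})$ of nominal error variances, and the true covariance $\Gamma$ of the data. Given these matrices, $Z\sim\mathcal N(0,\Gamma)$. We put
\[
P=\Sigma^{-1},\quad p=\dg P,\quad \Pi=P\circ P,\quad \gamma=\|\Pi^{1/2}V\Pi^{1/2}\|,\quad b=\tfrac1n\,p\T Vp .
\]
Thus $\gamma$ is the spectral radius of $V\Pi$. For $\gamma<1$ let
\[
\varsigma(\Gamma)=\tfrac1n\,q\T(I-V\Pi)^{-1}Vq,\qquad q=\dg(P\Gamma P).
\]
The number $b$ will be the bias without correction, and $\varsigma$ the extra variance that remains after it.

\subsection{Random sampling scheme}\label{s22}

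We shrink the perturbed grid of \cite{Bac,FH} to a bounded domain. Fix $d\ge2$ and $\tau\in(0,1/2)$. Let $n=m^d$ and $h=1/m$, and let $z_1,\dots,z_n$ enumerate $\{1,\dots,m\}^d$. The locations $S_i$ are independent and uniform on the \emph{cells} $h(z_i+[-\tau,\tau]^d)$. We write $r_{ij}=\|S_i-S_j\|$, which is less than $\sqrt d$.

\section{Regularity conditions on covariance functions and approximations}\label{s3}

Fix $L\ge1$. Each of the two assumptions below specifies an accuracy $\varepsilon$ and an eigenvalue scale $\lambda$. \emph{Both include the requirement}
\begin{equation}\label{rho}
\rho:=\varepsilon\sqrt n/\lambda\le L .
\end{equation}

\subsection{Randomized approximations}

\begin{assumption}\label{A}
The matrices $\Sigma$ and $\Gamma\preceq L\Sigma$ are deterministic, and $\lambda$ is the smallest eigenvalue of $\Sigma$. The matrix $\tS-\Sigma$ has zero diagonal. Its entries above the diagonal are independent, centered, bounded by $\varepsilon$, and have variances $v_{ij}$. The $v_{ii}\in[0,\varepsilon^2]$ are arbitrary.
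\end{assumption}

No spatial structure is required here. An example is dithered rounding, $\tS_{ij}=\varepsilon([\Sigma_{ij}/\varepsilon+U_{ij}]-U_{ij})$ with independent uniform $U_{ij}$ on $[0,1]$, for which $V=(\varepsilon^2/12)\one\one\T$.

\subsection{Deterministic approximations}

\begin{assumption}\label{B}
The locations are those of Section~\ref{s22}, $\Sigma=(\phi(r_{ij}))$ and $\tS=(\tilde\phi(r_{ij}))$. The function $\phi(\|\cdot\|)$ is a correlation function whose spectral density satisfies
\begin{equation}\label{spec}
L^{-1}\le(1+\|\xi\|)^{2\alpha+d}f(\xi)\le L ,
\end{equation}
and $\lambda=h^{2\alpha}$. The matrix $\Gamma$ comes from a stationary covariance function with spectral density $f_0\le Lf$. One of the following holds.
\begin{enumerate}
\item[(R)] \emph{Rounding to nearest.} We have $\alpha>7d/4+1/2$, and $\phi(r)\ge1/L$, $-\phi'(r)\ge r/L$ on $[0,\sqrt d]$. Further, $1/\varepsilon$ is an integer, $\tilde\phi=\am\,[\phi/\am]$ and $v_{ij}=\am(r_{ij})^2/12$. Here either $\am(r)=\varepsilon$ (fixed point) or $\am(r)=\varepsilon2^{\lfloor\log_2\phi(r)\rfloor}$ (floating point).
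\item[(I)] \emph{Linear interpolation.} We have $\alpha>15d/4+1$. On $(0,\infty)$, $\tilde\phi$ is the linear interpolant of $\phi$ at the multiples of $\sqrt\varepsilon$. With $\am=\varepsilon\phi''$, we set $\tilde\phi(0)=1+\am(0)/12$ and $v_{ij}=\am(r_{ij})^2/720$.
\end{enumerate}
\end{assumption}

Under Assumption~\ref{B}, the smallest eigenvalue of $\Sigma$ is of order $\lambda$, and
\begin{equation}\label{order}
c\rho^2\le b\le\gamma\le C\rho^2
\end{equation}
(Lemmas~\ref{geo} and~\ref{size}). The choice of $\tilde\phi(0)$ in (I) continues the local mean of the interpolation error to the origin.

\begin{remark}
Some rate condition is needed even on an increasing domain. If the support of $\phi$ is smaller than the minimal spacing and a nugget $\delta_n$ is added, the variance is estimated by $\|Z\|^2/n-\delta_n$. This has the usual centered limit law only if $\sqrt n\,\delta_n\to0$. The normality statement \cite[Theorem~5.4]{FH}, which assumes only convergence of the approximation, therefore needs a rate as well.
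\end{remark}

\section{Asymptotic equivalence of covariance matrices and corrected approximations}\label{s4}

For $t\ge0$, consider the following equation in $\delta\in\mathbb R^n$:
\begin{equation}\label{fix}
\delta=V\dg\big((\tS+tI+D(\delta))^{-1}\big),\qquad \tS+tI+D(\delta)\succ0 .
\end{equation}
If there is exactly one continuous curve of solutions indexed by $t\in[0,\infty)$, we call its value $\hat\delta$ at $t=0$ the \emph{exact nugget}, and we put
\[
H=\tS+D(\hat\delta).
\]
The parameter $t$ only serves to select a solution. For $V=v\one\one\T$ the exact nugget always exists and is given by \eqref{scalar}.

\begin{theorem}\label{main}
Let Assumption~\ref{A} or~\ref{B} hold, and fix $\gamma_*<1$. W.h.p., if $\gamma\le\gamma_*$, then $\hat\delta$ exists and
\begin{gather}
c\Sigma\preceq H\preceq C\Sigma,\qquad \|\hat\delta-Vp\|\le C\lambda n^{-c},\label{m1}\\
\big|\log\det H-\tfrac12\hat\delta\T\dg H^{-1}-\log\det\Sigma\big|+\big|\tr\big((H^{-1}-P)\Gamma\big)\big|\le Cn^{1/2-c},\label{m2}\\
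\big|\tfrac1n\tr\big(((H^{-1}-P)\Gamma)^2\big)-\varsigma(\Gamma)\big|\le Cn^{-c}.\label{m3}
\end{gather}
Under Assumption~\ref{A}, the exponent $1/2-c$ in \eqref{m2} can be replaced by any fixed positive number.
\end{theorem}

The uncorrected matrix fails earlier.

\begin{theorem}\label{pd}
Let Assumption~\ref{A} or~\ref{B} hold, and fix $\gamma_0>1/4$. W.h.p.,
\begin{enumerate}
\item[(i)] $\|P^{1/2}\tS P^{1/2}-I\|\le C\rho+Cn^{-c}$;
\item[(ii)] if $\gamma\ge\gamma_0$, then $P^{1/2}\tS P^{1/2}$ has an eigenvalue below $-c$.
\end{enumerate}
\end{theorem}

The constant $1/4$ cannot be lowered. For $\Sigma=I$ and dithered rounding, $\tS-I$ is a Wigner matrix of norm $2\sqrt\gamma+o_\PP(1)$.

\section{Corrected-ML estimators}\label{s5}

The exact and the \emph{corrected} modified log-likelihood are
\begin{align*}
l_n&=\tfrac1n\big(\log\det\Sigma+Z\T PZ\big),\\
\tilde l_n&=\tfrac1n\big(\log\det H-\tfrac12\hat\delta\T\dg H^{-1}+Z\T H^{-1}Z\big).
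\end{align*}
If $\hat\delta$ does not exist, quantities that depend on it are set to zero. The following result does not require $\Gamma=\Sigma$, so it also applies at false parameter values.

\begin{theorem}\label{lik}
Let Assumption~\ref{A} or~\ref{B} hold, and fix $\gamma_*<1$. W.h.p., if $\gamma\le\gamma_*$, then conditionally on the matrices, $\sqrt n(\tilde l_n-l_n)$ has mean $O(n^{-c})$ and variance $2\varsigma(\Gamma)+O(n^{-c})$.
\end{theorem}

\subsection{Consistency and asymptotic normality}

Consider the family $\sigma^2\Sigma$, approximated by $\sigma^2\tS$ with error variances $\sigma^4V$. The exact nugget is then proportional to $\sigma^2$, and the corrected-ML estimator is
\[
\hat\sigma^2_n=Z\T H^{-1}Z/n .
\]
Let $\check\sigma_n^2$ be any estimator that equals $Z\T\tS^{-1}Z/n$ when $\tS\succ0$, such as the truncated-ML estimator of \cite{FH} with unrestricted variance. We call an estimator of $\sigma_0^2$ \emph{efficient} if its error, multiplied by $\sqrt n$, converges in law to $\mathcal N(0,2\sigma_0^4)$, as that of the exact ML estimator does.

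\begin{theorem}\label{clt}
Let Assumption~\ref{A} or~\ref{B} hold with $\Gamma=\sigma_0^2\Sigma$, and suppose that $\PP(\gamma\le\gamma_*)\to1$ for some $\gamma_*<1$.
\begin{enumerate}
\item[(i)] The corrected estimator satisfies
\[
\frac{\sqrt n\,(\hat\sigma_n^2/\sigma_0^2-1)}{\sqrt{2+2\varsigma(\Sigma)}}\xrightarrow{\ \mathrm d\ }\mathcal N(0,1).
\]
\item[(ii)] On the event $\tS\succ0$ we have $\check\sigma_n^2/\sigma_0^2\ge1+cb-o_\PP(1)$.
\item[(iii)] If $\rho\to0$, then $\sqrt n\,\big(\check\sigma_n^2/\sigma_0^2-1-(1+o_\PP(1))\,b\big)\xrightarrow{\ \mathrm d\ }\mathcal N(0,2)$.
\end{enumerate}
\end{theorem}

For $V=v\one\one\T$ we have $b=v(\tr P)^2/n$ and $\varsigma(\Sigma)=b/(1-\gamma)$. For every $V$, $\varsigma(\Sigma)$ is of order $(1-\gamma)^{-1}$ as $\gamma\uparrow1$ (Lemma~\ref{size}).

\subsection{Several parameters}

Rounding errors are not continuous in a parameter $\theta$. We therefore evaluate $\tilde l_n(\theta)$ on a grid and interpolate. Let $\Theta$ be a compact box, divided into $\lceil n^a\rceil$ equal parts along each axis. Let $\mathcal I_{a,k}$ denote continuous piecewise Lagrange interpolation at equispaced nodes, of degree $k$ in each coordinate.

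\begin{theorem}\label{multi}
Suppose that for every $\theta\in\Theta$, up to a scale factor, $(\Sigma_\theta,\tS_\theta,V_\theta,\Gamma)$ satisfies Assumption~\ref{A} or~\ref{B}, with the same constants and with $\rho\le n^{-1/L}$. Suppose that the exact likelihood is regular in the following sense. Each derivative of $l_n(\theta)$ is bounded in probability, uniformly on $\Theta$, and for some $c_0>0$ its minimizer $\hat\theta_n$ satisfies
\[
\PP\big(l_n(\theta)-l_n(\hat\theta_n)\ge c_0\|\theta-\hat\theta_n\|^2\text{ for all }\theta\in\Theta\big)\to1 .
\]
Then, for sufficiently small $a>0$ and $k>1/(2a)$, any minimizer $\tilde\theta_n$ of $\mathcal I_{a,k}\tilde l_n$ satisfies $\sqrt n(\tilde\theta_n-\hat\theta_n)\to0$ in probability.
\end{theorem}

\section{Example of application: generalized Wendland and Mat\'ern functions}\label{s6}

The Mat\'ern function of smoothness $\alpha$ satisfies \eqref{spec} and, for $\alpha>1$, the bounds on $\phi$ and $\phi'$ in (R). The generalized Wendland function $\phi(r)=\phi_{\nu,\kappa}(r/\beta)$, with $\nu\ge(d+1)/2+\kappa$, satisfies \eqref{spec} with $\alpha=\kappa+1/2$; see \cite[Theorem~1]{BFFP} and, for positivity, the proof of \cite[Proposition~6.1]{FH}. Since $-\phi'(r)$ is a positive multiple of $r\phi_{\nu,\kappa-1}(r/\beta)$, the bounds in (R) hold if $\beta>\sqrt d$. Case (I) allows every $\beta$. In the plane, (R) requires $\kappa>7/2$, which includes the range $\kappa>4$ used in \cite{FH}, and (I) requires $\kappa>8$.

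\begin{corollary}\label{cor}
Fix $\phi$, and let Assumption~\ref{B} hold, so that $\rho=\varepsilon n^{1/2+2\alpha/d}$ is bounded. There are $0<\rho_1<\rho_2$, depending only on $\phi$, $d$ and $\tau$, such that $\tS$ is w.h.p.\ positive-definite if $\rho\le\rho_1$ and indefinite if $\rho\ge\rho_2$. If $\rho\le\rho_1$ and $\Gamma=\sigma_0^2\Sigma$, then
\begin{align*}
\check\sigma_n^2\text{ is consistent}&\iff\varepsilon=o(n^{-1/2-2\alpha/d}),\\
\check\sigma_n^2\text{ is efficient}&\iff\varepsilon=o(n^{-3/4-2\alpha/d}),\\
\hat\sigma_n^2\text{ is efficient}&\iff\varepsilon=o(n^{-1/2-2\alpha/d}),
\end{align*}
and $\hat\sigma_n^2$ is $\sqrt n$-consistent in all cases.
\end{corollary}

Thus the corrected estimator is efficient exactly when the uncorrected one is consistent. For linear interpolation, the critical number of knots falls from $n^{3/8+\alpha/d}$ to $n^{1/4+\alpha/d}$.

\begin{remark}
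Using $\tilde\phi(0)=1$ in (I) changes $P^{1/2}\tS P^{1/2}$ by $O(\rho n^{-1/2})$ in norm. The statements of the corollary about $\tS$ and $\check\sigma_n^2$ therefore also hold for the plain interpolant.
\end{remark}

\begin{remark}
If $\rho\to0$, then $\sqrt n(\hat\sigma_n^2-Z\T PZ/n)\to0$ in probability, by \eqref{m2} and \eqref{m3}. This persists under any equivalent law of the field. It therefore covers estimation of the microergodic parameter with a wrong fixed range, under the equivalence conditions of \cite{Zha,BFFP}.
\end{remark}

\section{Coarse approximations: beyond the threshold}\label{s7}

For randomized approximations, estimation remains possible when \eqref{rho} fails by a power of $n$. The rate is then set by the eigenvalues of $\Sigma$ that exceed $\varepsilon\sqrt n$.

\begin{theorem}\label{coarse}
Let Assumption~\ref{A} hold without \eqref{rho}, and let $\Gamma=\sigma_0^2\Sigma$. Put $t=2\varepsilon\sqrt n$, and let $H_t$ be the corrected matrix built from $\tS+tI$. If $n_t:=\tr(\Sigma(\Sigma+tI)^{-1})\ge n^a$ for some fixed $a>0$, then
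\[
\frac{Z\T H_t^{-1}Z}{n-t\tr H_t^{-1}}=\sigma_0^2+O_\PP(n_t^{-1/2}).
\]
\end{theorem}

\section{Discussion and outlook}\label{s8}

The nugget added to an approximate covariance matrix is usually regarded as a trade of bias for stability. For the approximations studied here, one computable value provides stability and removes the bias.

The results have three limitations. First, the lower bounds on $\alpha$ in Assumption~\ref{B} come from the proof and are probably not optimal; rougher fields are covered only with randomized rounding. Second, we analyse errors in the entries of the matrix, and treat the subsequent linear algebra as exact. Third, the thresholds are sharp for the estimators considered. They are not lower bounds over all estimators.

\appendix

\section{Supporting results}\label{sA}

\begin{lemma}\label{geo}
Let a spectral density satisfy \eqref{spec} with $\alpha>1$. For a configuration $s$ with one point in each cell, let $P(s)$ be the inverse covariance matrix. Then $ch^{-2\alpha}\le P(s)_{ii}\le\|P(s)\|\le Ch^{-2\alpha}$. If $s'$ is another such configuration and $\max_i\|s_i-s_i'\|\le\ell$, then $\|P(s)-P(s')\|\le Ch^{-2\alpha}\ell/h$.
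\end{lemma}

From now on we divide $\Sigma,\tS,\Gamma$ by $\lambda$ and $V$ by $\lambda^2$. This leaves the theorems unchanged and gives
\begin{equation}\label{norm}
\|P\|\le C,\qquad 0\le v_{ij}\le C/n .
\end{equation}
Both $\|A\circ B\|$ and $\|A\circ B\|_\infty$ are at most $\|A\|\|B\|$. Hence $\Pi$, like $V$, is bounded in these two norms. Moreover $|Vx|_\infty\le Cn^{-1/2}\|x\|$. The identity $(I+VK)^{-1}=I-VK(I+VK)^{-1}$ then shows that
\begin{equation}\label{twonorm}
\|K\|+\|(I+VK)^{-1}\|\le C\quad\Longrightarrow\quad\|(I+VK)^{-1}\|_\infty\le C'.
\end{equation}
For $\gamma\le\gamma_*<1$ this applies to $K=-\Pi$, by the Neumann series. Finally, the matrix square root is H\"older continuous, so $\gamma$ is H\"older continuous in $(P,V)$, uniformly in $n$.

\begin{lemma}\label{size}
Under \eqref{norm} and $0\preceq\Gamma\preceq L\Sigma$, we have $b\le\gamma$. If $\gamma<1$, then $b\le\varsigma(\Sigma)$ and $\varsigma(\Gamma)\le L^2\gamma/(1-\gamma)$. If $1/2\le\gamma<1$, then $\varsigma(\Sigma)\ge c/(1-\gamma)-1$. Either assumption gives $\gamma\le C\rho^2$, and Assumption~\ref{B} gives $b\ge c\rho^2$.
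\end{lemma}

\begin{lemma}\label{diff}
If $F$ is a $C^{k+1}$ function on $[0,kt]$ with values in a normed space, and $k\ge1$, then
$\|F'(0)\|\le C_k\big(t^{-1}\sum_{j=0}^k\|F(jt)\|+t^k\sup\|F^{(k+1)}\|\big)$.
\end{lemma}

We now specify how much independence is needed. Let $U_1,\dots,U_n$ be independent random elements, and let $E$ be a symmetric matrix whose entry $E_{ij}$ is a function of $(U_i,U_j)$. Let $E^*$ be a symmetric matrix, independent of the $U_i$, whose entries above the diagonal are independent and centered, with variance matrix $V$. Suppose that both matrices have zero diagonal and entries bounded by $Cn^{-1/2}$. Put
\[
\zeta_{i,k}=\sup_Q\big|\E[Q(E_{i\cdot})\mid U_j,\,j\ne i]-\E Q(E^*_{i\cdot})\big| ,
\]
where $Q$ ranges over polynomials of degree at most $2k$ in the $i$th row with $\E Q(E^*_{i\cdot})^2\le1$. We call $E$ \emph{admissible with profile} $V$ if
\begin{equation}\label{adm}
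\sum_{i=1}^n\E\zeta_{i,k}\le Cn^{k/2-c},\qquad k=1,2,3,4 .
\end{equation}

\begin{lemma}\label{comp}
Let $E$ be admissible, and let $W$ be the Gaussian matrix with the same mean and covariance as $E^*$. Let $A,B$ be deterministic symmetric matrices with $\|B\|\le C$. Fix $g\in C_c^\infty(\mathbb R)$ and put $Y(E)=\tr g(A+BEB)$. Then
\[
|\E Y(E)-\E Y(E^*)|\le Cn^{-c},\quad|\E Y(E^*)-\E Y(W)|\le C,\quad\operatorname{Var}Y(E)\le C .
\]
\end{lemma}

\begin{lemma}\label{oracle}
Let $\Sigma$ be deterministic and $E$ admissible with profile $V$. Assume \eqref{norm} and $\gamma\le\gamma_*<1$. Put
\[
M=I+P^{1/2}(E+D(Vp))P^{1/2},\qquad G=(\Sigma+E+D(Vp))^{-1},
\]
and let $\mathcal A_\Lambda$ be the event that the spectrum of $M$ lies in $[1/\Lambda,\Lambda]$.
\begin{enumerate}
\item[(i)] W.h.p., $\|E\|\le C$ and $\mathcal A_C$ holds.
\item[(ii)] For each $\Lambda$, the variable $\mathcal E_0=\log\det M-\frac12p\T Vp$ satisfies $\E[\mathcal E_0^2;\mathcal A_\Lambda]\le C_\Lambda$.
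\item[(iii)] Let $B,B'$ be deterministic symmetric matrices between $-C\Sigma$ and $C\Sigma$, and put
\begin{align*}
\mathcal E_1&=\tr((G-P)B),\\
\mathcal E_2&=\tr(GBGB')-\tr(PBPB')-\dg(PB'P)\T(I-V\Pi)^{-1}V\dg(PBP).
\end{align*}
Then $\E[\mathcal E_1^2+\mathcal E_2^2;\mathcal A_\Lambda]\le C_{\Lambda,a}n^a$ for each $\Lambda$ and each $a>0$.
\end{enumerate}
\end{lemma}

Under Assumption~\ref{B}, the matrix $\Sigma$ and the errors depend on the same locations. The last lemma separates them.

\begin{lemma}\label{red}
Under either assumption there are a $\sigma$-field $\mathcal H$, $\mathcal H$-measurable matrices $\Sigma^0$, $V^0$, $\Gamma^0$ satisfying \eqref{norm} and $0\preceq\Gamma^0\preceq L\Sigma^0$, and a decomposition $\tS=\Sigma+R+E$, with the following properties. W.h.p., $E$ is admissible with profile $V^0$ conditionally on $\mathcal H$, its entries are bounded by $C\rho n^{-1/2}$, and
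\begin{equation}\label{small}
\|P^{1/2}RP^{1/2}\|_F+\|P-P^0\|_F+\|P\Gamma P-P^0\Gamma^0P^0\|_F+\big\||V-V^0|\one\big\|\le Cn^{-c}.
\end{equation}
Here $P^0=(\Sigma^0)^{-1}$, and the absolute value is entrywise. Under Assumption~\ref{A} the right side can be taken to be $Cn^{-1/2}$.
\end{lemma}

\section{Proofs}\label{sB}

We assume throughout that $n$ is large.

\subsection{Proof of results in Appendix~\ref{sA}}

\begin{proof}[Proof of Lemma~\ref{geo}]
We use the norming-set argument of \cite{NWW}. Let $\mu=\alpha+d/2$. The reproducing kernel Hilbert space is the Sobolev space $H^\mu(\mathbb R^d)$ with an equivalent norm, and $y\T P(s)y$ is the least squared norm of a function $F$ with $F(s_i)=y_i$ for all $i$. Interpolation by disjoint bumps of width $ch$ gives $\|P(s)\|\le Ch^{d-2\mu}=Ch^{-2\alpha}$.

Let $B_i$ be a cube made of $K^d$ of the boxes $h(z_j+[-\frac12,\frac12]^d)$, including the $i$th. By Markov's inequality for polynomials, we can fix $K$ so that every polynomial $Q$ of degree less than $\mu$ satisfies $\sup_{B_i}(|Q|+h\|\nabla Q\|)\le C\max|Q(s_j)|$, the maximum being over $j\ne i$ with $s_j\in B_i$. Since $\alpha>1$, Sobolev embedding and the Bramble--Hilbert lemma \cite{DS} give such a $Q$ with $\sup_{B_i}(|F-Q|+h\|\nabla(F-Q)\|)\le Ch^\alpha|F|_{H^\mu(B_i)}$. Hence
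\[
\sup_{B_i}(|F|+h\|\nabla F\|)\le C\Big(h^\alpha|F|_{H^\mu(B_i)}+\max_{j\ne i,\ s_j\in B_i}|F(s_j)|\Big).
\]
Let $F$ be the minimal interpolant of $y$. For the unit vector $y=e_i$ we obtain $1\le Ch^\alpha P(s)_{ii}^{1/2}$. For general $y$, square and sum over $i$. The cubes have bounded overlap, so $\sum_i(F(s_i')-y_i)^2\le C(\ell/h)^2\|y\|^2$. Correcting $F$ by bumps yields
\[
(y\T P(s')y)^{1/2}\le(y\T P(s)y)^{1/2}+Ch^{-\alpha}(\ell/h)\|y\| .
\]
Exchanging $s$ and $s'$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{size}]
Let $T=\Pi^{1/2}V\Pi^{1/2}$ and $u=(n\Pi)^{-1/2}q$, so that $\varsigma(\Gamma)=u\T T(I-T)^{-1}u$. We have $x\T\Pi x=\|P^{1/2}D(x)P^{1/2}\|_F^2$. By Cauchy--Schwarz, $(x\T q)^2\le nL^2x\T\Pi x$, that is, $\|u\|\le L$. For $\Gamma=\Sigma$ we get $\|u\|\le1$ and $b=u\T Tu$. This gives both upper bounds. The Neumann series for $\varsigma(\Sigma)$ has nonnegative terms and starts with $b$.

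Let $\gamma\ge1/2$. By Perron--Frobenius there is $x\ge0$ with $V\Pi x=\gamma x$ and $x\T\Pi x=n$. Then $|x|_\infty\le Cn^{-1/2}\|\Pi x\|\le C$, and so $n=\tr((P^{1/2}D(x)P^{1/2})^2)\le Cx\T p$. The unit vector $n^{-1/2}\Pi^{1/2}x$ is an eigenvector of $T$ for $\gamma$, and for $\Gamma=\Sigma$ its inner product with $u$ is $x\T p/n\ge c$. Since $T(I-T)^{-1}\succeq-I$, the lower bound follows.

Finally, $\gamma\le\|V\|\|P\|^2\le C\rho^2$. Under Assumption~\ref{B} we have $p_i\ge c$ by Lemma~\ref{geo}, and $v_{ij}\ge c\rho^2/n$ whenever $r_{ij}\le c$. In case (I) this uses $-\phi''(0)\ge c$ and $|\phi'''|\le C$, which follow from \eqref{spec}. Hence $b\ge c\rho^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{diff}]
For a polynomial of degree $k$, $tF'(0)$ is a fixed linear combination of $F(0),\dots,F(kt)$. Apply this to the Taylor polynomial of $F$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{comp}]
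\emph{Expansion in one row.} Fix $i$ and a symmetric matrix $E^\circ$, and write $Y(x)=Y(E^\circ+e_ix\T+xe_i\T)$. For $z\in\mathbb C$ with $y=|\operatorname{Im}z|\in(0,1]$, let $R_z=B(A+BE^\circ B-z)^{-1}B$. Adding the row $x$ multiplies $\det(A+BE^\circ B-z)$ by
\[
w_z(x)=(1+x\T R_ze_i)^2-(e_i\T R_ze_i)(x\T R_zx).
\]
Choose $C_0$ so that all rows of $E$ and $E^*$ have norm at most $C_0$, and so that the same holds for $W$ except with probability $e^{-cn}$. For $\|x\|\le C_0$ we have $|w_z(x)|\le Cy^{-2}$. Exchanging the roles of the two matrices gives $|w_z(x)|\ge cy^2$.

Let $\tilde g$ be an almost analytic extension of $g$, compactly supported in $\{y\le1\}$, whose Laplacian satisfies $|\Delta\tilde g|\le Cy^{20}$. Green's formula gives
\[
Y(x)-Y(0)=\frac1{2\pi}\int_{\mathbb C}\Delta\tilde g(z)\log|w_z(x)|\,\mathrm d^2z .
\]
On $\{|w|\ge cy^2\}$, $\log|w|$ agrees with a smooth function on $\mathbb C$ whose derivatives of order $k=1,\dots,4$ are $O(y^{-2k})$.

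Let $x^*$ be the $i$th row of $E^*$, possibly with a fixed set of entries replaced by zero, and let $\bar w_z=\E w_z(x^*)$. The linear part of $w_z$ has a coefficient vector of norm $O(y^{-1})$. Its quadratic part has a matrix of Frobenius norm $O(\sqrt n\,y^{-2})$. The moment inequalities for linear and quadratic forms \cite{Whi} give $\|w_z(x^*)-\bar w_z\|_{L^s}\le C_sy^{-2}n^{-1/2}$ for every $s$.

Expand the smooth logarithm at $\bar w_z$ and integrate over $z$. We obtain a constant $Y_0=Y(0)+O(1)$ and real polynomials $T_1,\dots,T_4,T_2'$ such that, for $\|x\|\le C_0$,
\begin{equation}\label{taylor}
|Y(x)-Y_0-T_1(x)-T_2(x)-T_3(x)|\le T_4(x),\qquad(Y(x)-Y_0)^2\le T_2'(x).
\end{equation}
A polynomial with index $k$ has degree at most $2k$, and its value at $x^*$ has $L^2$ norm at most $Cn^{-k/2}$. Also $\E T_1(x^*)=0$. The same bounds hold for the corresponding row of $W$, and no constant depends on $E^\circ$.

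\emph{Replacement.} For $i=1,\dots,n$ in turn, replace $(E_{ij})_{j>i}$ by $(E^*_{ij})_{j>i}$. At step $i$, the rest of the matrix depends only on the $U_j$ with $j>i$ and on other entries of $E^*$. Conditioning on these and using \eqref{taylor}, we see that the mean changes by at most $C\sum_{k\le4}n^{-k/2}\E\zeta_{i,k}+Cn^{-2}$. Summation and \eqref{adm} prove the first bound.

Pass from $E^*$ to $W$ in the same way. At each step both conditional means are $Y_0+O(1/n)$, because the event $\|x\|>C_0$ contributes an exponentially small amount. This proves the second bound.

Finally, apply \eqref{taylor} to the entire $i$th row. The variance of $Y(E)$ given $(U_j)_{j\ne i}$ is at most $C(1+\zeta_{i,2})/n$. The Efron--Stein inequality proves the third bound.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{oracle}]
(i) We use the following case of \cite[Theorem~2.1, Lemmas~2.4 and~2.5]{BBH} and \cite[Section~2.3.2]{BH}. Let $X$ be symmetric, with zero diagonal and independent centered entries above it, which are either bounded by $Cn^{-1/2}$ or Gaussian with variances at most $C/n$. For deterministic symmetric $A$ and $Y\succ0$, with probability at least $1-n^{-10}$, we have $\|X\|\le C$ and
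\[
\lambda_{\max}(A-X)\le\lambda_{\max}\big(Y^{-1}+A+\E[XYX]\big)+o(1),
\]
where $o(1)$ does not depend on $A$ or $Y$.

If $X$ has profile $V$, then $\E[XYX]=D(V\dg Y)+V\circ Y$, and $\|V\circ Y\|_F\le Cn^{-1/2}\|Y\|$. Take $A=-\Sigma'$ and $Y=P':=\Sigma'^{-1}$, where $\Sigma'\succeq cI$. This gives
\begin{equation}\label{lehner}
\Sigma'+X+D(V\dg P')\succeq-o(1)I .
\end{equation}
Let $y=(I-V\Pi)^{-1}\one$, so that $|y|_\infty\le C$, and let $\Sigma'=\Sigma-\beta D(y)$ for a small constant $\beta>0$. Then $V\dg P'=Vp+\beta V\Pi y+O(\beta^2)$ in the maximum norm. Since $y-V\Pi y=\one$, \eqref{lehner} yields
\[
\Sigma+X+D(Vp)\succeq(\beta-C\beta^2-o(1))I\succeq\tfrac\beta2I .
\]
The left side differs from $\Sigma\succeq cI$ by a bounded matrix, so it lies between $c\Sigma$ and $C\Sigma$. This proves (i) for $E^*$ and $W$, with failure probability at most $n^{-10}$.

To pass to $E$, take a smooth $0\le g\le1$ equal to one on $[c,C]$ and supported in $[c/2,2C]$. The variable $n-\tr g(M)$ is nonnegative, and it is at least one if $M$ has an eigenvalue outside $[c/2,2C]$. By Lemma~\ref{comp} its mean is $O(n^{-c})$. The same argument with $A=0$ and $B=I$ bounds $\|E\|$.

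(ii) Let $W_t$ be the symmetric matrix Brownian motion with profile $tV$. Define $M_t$ and $G_t$ by replacing $E+D(Vp)$ with $W_t+tD(Vp)$. Apply the Gaussian case of (i) at the multiples of $n^{-2}$ in $[0,1]$. Between these times $W_t$ moves by at most $n^{-1/4}$ in norm, except with probability $O(n^{-10})$. Let $T$ be the first time at which the spectrum of $M_t$ leaves $(c/2,2C)$, capped at one. Then $\PP(T<1)\le Cn^{-8}$.

Put $g_t=\dg G_t$ and $x_t=V(g_t-p)$. Up to time $T$, It\^o's formula gives
\begin{align*}
\mathrm dG_t&=-G_t\,\mathrm dW_t\,G_t+G_t\big(D(x_t)+V\circ G_t\big)G_t\,\mathrm dt,\\
\mathrm d\log\det M_t&=\tr(G_t\,\mathrm dW_t)+\tfrac12\big(p\T Vp-(g_t-p)\T x_t-\tr(G_t(V\circ G_t))\big)\,\mathrm dt .
\end{align*}
We have $x_{t,i}=\tr(D(Ve_i)(G_t-P))$ and $\|G_tD(Ve_i)G_t\|\le C/n$. So $x_{t,i}$ starts at zero, has drift at most $Cn^{-1}(1+\sum_j|x_{t,j}|)$ in absolute value, and has quadratic variation at most $Cn^{-2}$. Gronwall's inequality gives $\max_i\E x_{t\wedge T,i}^2\le Cn^{-2}$. The second equation now gives $\E\log\det M_T=\frac12p\T Vp+O(1)$.

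Take $g\in C_c^\infty(\mathbb R)$ equal to the logarithm on $[1/\Lambda,\Lambda]\cup[c/2,2C]$. Then $\E\tr g(M_1)=\frac12p\T Vp+O(1)$, and Lemma~\ref{comp} proves (ii).

(iii) Let $y=(I-V\Pi)^{-1}V\dg(PBP)$ and $A=B+D(y)$. Then $|y|_\infty\le C$ and $V\dg(PAP)=y$. Replace $\Sigma$ by $\Sigma_z=\Sigma+zA$, and mark the resulting quantities by $z$. For $0\le z\le z_0$, with $z_0$ a small constant, the hypotheses persist with slightly worse constants. On $\mathcal A_\Lambda$, the spectrum of $M_z$ lies in $[1/(2\Lambda),2\Lambda]$. At $z=0$, the derivative of $Vp_z$ is $-y$, and that of $\Sigma_z+D(Vp_z)$ is $B$. Therefore
\begin{align*}
\partial_z\mathcal E_{0,z}\big|_{z=0}&=\tr(GB)-\tr(PA)+p\T y=\mathcal E_1,\\
\partial_z\tr((G_z-P_z)B')\big|_{z=0}&=-\tr(GBGB')+\tr(PAPB')=-\mathcal E_2 .
\end{align*}
On $\mathcal A_\Lambda$, each $z$-derivative of these two functions is $O(n)$, because $\|P^{1/2}AP^{1/2}\|\le C$. Apply Lemma~\ref{diff} with $t=n^{-a/4}$ and $k$ large. By (ii), $\mathcal E_1$ has $L^2$ norm $O(n^{a/4})$ on $\mathcal A_\Lambda$. This bound holds for each $\Sigma_z$ as well. A second application of Lemma~\ref{diff} gives $O(n^{a/2})$ for $\mathcal E_2$.
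\end{proof}

\begin{proof}[Proof of Lemma~\ref{red}]
Under Assumption~\ref{A}, take $\mathcal H$ trivial, $R=0$, $\Sigma^0=\Sigma$ and $\Gamma^0=\Gamma$, and let $V^0$ be $V$ without its diagonal. In law, $E_{ij}$ is a function of $U_{ij}+U_{ji}$ modulo one, where all $U_{ij}$ are independent and uniform. With $U_i=(U_{ij})_j$ we get $\zeta_{i,k}=0$.

Now let Assumption~\ref{B} hold. Define
\begin{align*}
\text{(R):}&\quad\eta=\varepsilon,&\omega&=\phi/\am,&\psi(x)&=[x]-x,\\
\text{(I):}&\quad\eta=\sqrt\varepsilon,&\omega(r)&=r/\eta,&\psi(x)&=\tfrac12\{x\}(1-\{x\})-\tfrac1{12},
\end{align*}
where $\{x\}$ is the fractional part. The function $\psi$ has period one, mean zero, and mean square $1/12$ or $1/720$. For $r>0$,
\begin{equation}\label{err}
\tilde\phi(r)-\phi(r)=\am(r)\psi(\omega(r))+\begin{cases}0&\text{in case (R)},\\ \am(r)/12+O(\eta^3)&\text{in case (I)}.\end{cases}
\end{equation}
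By \eqref{rho} and the lower bounds on $\alpha$, we have $\eta\le Cn^{-4-1/d-3a}$ for some $a\in(0,1)$.

Divide every cell into congruent cubes of side $\ell$, with $\ell$ of order $n^{-1-a}$. Then
\[
N:=h\ell/\eta\ge cn^{3+2a}.
\]
Let $\mathcal H$ record which cubes contain the $S_i$. Let $\Sigma^0$, $\Gamma^0$ and $r^0_{ij}$ be computed at the centers of these cubes. For $i<j$ put
\[
E_{ij}=\lambda^{-1}\am(r_{ij}^0)\psi(\omega(r_{ij})),\qquad E^*_{ij}=\lambda^{-1}\am(r^0_{ij})\psi(U_{ij}),
\]
with independent uniform $U_{ij}$. Let $V^0$ be the conditional profile of $E^*$, and let $R=\tS-\Sigma-E$.

\emph{Step 1: proof of \eqref{small}.} By Lemma~\ref{geo}, $\|P-P^0\|\le C\ell/h\le Cn^{-1/2-a}$. The same lemma, applied to $f+tf_0$, gives this bound for
\[
F(t)=(\Sigma+t\Gamma)^{-1}-(\Sigma^0+t\Gamma^0)^{-1},\qquad0\le t\le1 .
\]
All derivatives of $F$ are bounded, so Lemma~\ref{diff} gives $\|F'(0)\|\le Cn^{-1/2-a/2}$. This bounds the second and third terms of \eqref{small}.

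Next we claim that
\[
\E\sum_j|\am(r_{ij})-\am(r^0_{ij})|\le C\varepsilon n\ell .
\]
In case (I), $\am$ is $C\varepsilon$-Lipschitz. In case (R), a term vanishes unless $r_{ij}$ is within $C\ell$ of one of boundedly many jumps of $\am$, and the densities of the $S_j$ sum to at most $Cn$. This proves the claim. Since $|\am|\le C\varepsilon$, the part of $R$ caused by freezing $\am$ has mean squared Frobenius norm $O(n\ell)=O(n^{-a})$. The last term of \eqref{small} also has mean square $O(n^{-a})$. Markov's inequality bounds both.

It remains to treat the two extra terms in \eqref{err}. The term $O(\eta^3)$ contributes $O(\sqrt n\,\eta)$ to $\|R\|_F$. For the other, write $f$ as a function of $\|\xi\|$. We have $\phi''(\|x\|)=\Delta[\phi(\|x\|)]-(d-1)\phi'(\|x\|)/\|x\|$. This function therefore has the signed spectral density
\[
-\|\xi\|^2f(\xi)+(d-1)\int_{\|\xi\|}^\infty sf(s)\,\mathrm ds=O\big((1+\|\xi\|)^2f(\xi)\big).
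\]
Splitting the spectral integral at $\|\xi\|=n$ gives
\[
\Big|\sum_{i,j}y_iy_j\phi''(r_{ij})\Big|\le Cn^2\sum_{i,j}y_iy_j\phi(r_{ij})+Cn^{3-2\alpha}\|y\|^2\le Cn^2\sum_{i,j}y_iy_j\phi(r_{ij}),
\]
where the last step uses Lemma~\ref{geo} and $\lambda\ge n^{-\alpha}$. By the choice of $\tilde\phi(0)$, the term $\am/12$ is present on the diagonal too. It thus contributes $O(\eta^2n^{5/2})$ to $\|P^{1/2}RP^{1/2}\|_F$. This proves \eqref{small}.

\emph{Step 2: two oscillatory integrals.} Let $\chi$ be a fixed bounded function with period one and mean zero. For $0<r_1<r_2\le\sqrt d$,
\begin{equation}\label{prim}
\Big|\int_{r_1}^{r_2}\chi(\omega(r))\,\mathrm dr\Big|\le C\eta/r_1 .
\end{equation}
This is clear in case (I). In case (R), integrate by parts between the jumps of $\am$, using $|\phi'(r)|\ge r/L$ and $|\phi''|\le C$.

Fix $i$ and a small cube in the $i$th cell. Let $u,u'$ be independent and uniform on this cube, and put $\chi_j(u)=\chi(\omega(\|u-S_j\|))$ for $j\ne i$. If $S_j$ is at distance $r\ge ch$ from the cube, the cube subtends a solid angle $O((\ell/r)^{d-1})$. Polar coordinates about $S_j$ and \eqref{prim} give
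\begin{equation}\label{osc1}
|\E_u\chi_j(u)|\le C\eta/(\ell r)\le C/N .
\end{equation}

We next show that, for fixed $u,u'$ with $\Delta_0=\|u-u'\|$,
\begin{equation}\label{osc2}
\sum_{j\ne i}\big|\E_{S_j}\chi_j(u)\chi_j(u')\big|\le Cn\min\big\{1,(\eta/(h\Delta_0))^{1/2}\big\}.
\end{equation}
Each expectation is an integral over a cell against a constant density of order $n$. Use spherical coordinates about $u$, with radius $r$ and with polar angle $\theta$ measured from $u'-u$. For $0<\beta\le1$, the region $\sin\theta<\beta$ contributes at most $Cn\beta$ in total.

In the remaining region, fix $r$ and a meridian, that is, a half circle parametrized by $\theta$. On it the factor $\chi(\omega(r))$ is constant. The distance $r'$ to $u'$ is comparable to $r$ and satisfies
\[
r'^2=r^2+\Delta_0^2-2r\Delta_0\cos\theta,\qquad \sin^{d-2}\theta\,\mathrm d\theta=\frac{r'\sin^{d-3}\theta}{r\Delta_0}\,\mathrm dr' .
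\]
The last weight has supremum and total variation $O(1/(\Delta_0\beta))$. By \eqref{prim}, the integral over any arc lying in a cell is $O(\eta/(r\Delta_0\beta))$. The meridian meets the cells in $O(r/h)$ arcs. Hence the left side of \eqref{osc2} is at most $Cn(\beta+\eta/(h\Delta_0\beta))$. Optimizing over $\beta$, or using the trivial bound $Cn$, proves \eqref{osc2}.

\emph{Step 3: admissibility.} Given $\mathcal H$, take $U_i=S_i$. Let $\pi_0,\dots,\pi_8$ be the orthonormal polynomials of the law of $\psi(U_{12})$. The functions $\chi^{(s)}=\pi_s\circ\psi$, $1\le s\le8$, satisfy the hypotheses of Step~2. Expand $Q$ in products of these polynomials. Cauchy--Schwarz gives
\[
\zeta_{i,k}^2\le\sum_{1\le|J|\le2k}\ \sum_{s\in\{1,\dots,8\}^J}\Big(\E_u\prod_{j\in J}\chi_j^{(s_j)}(u)\Big)^2,
\]
where $J$ ranges over sets of indices other than $i$. For $|J|=1$ use \eqref{osc1}. For $|J|\ge2$, write the square as an expectation over $(u,u')$, and integrate the independent $S_j$, $j\ne i$, over their \emph{entire} cells. The expectation factorizes over $j$. By \eqref{osc2}, the sets with $|J|=l$ contribute at most
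\[
Cn^l\,\E_{u,u'}\min\{1,\eta/(h\|u-u'\|)\}^{l/2}\le Cn^lN^{-\min(l,4)/2}\log N .
\]
Here we used that $\|u-u'\|/\ell$ has a density bounded by $Cx$ at $x$, since $d\ge2$. As $N\ge cn^{3+2a}$, we obtain $\E\zeta_{i,k}^2\le Cn^{k-2-a}$ for $k=1,\dots,4$. Hence $\sum_i\E\zeta_{i,k}\le Cn^{k/2-a/2}$. By Markov's inequality, \eqref{adm} holds conditionally on $\mathcal H$, w.h.p.
\end{proof}

\subsection{Proof of results in Section~\ref{s4}}

We condition on $\mathcal H$ from Lemma~\ref{red}, and mark quantities built from $\Sigma^0,V^0,\Gamma^0$ by a superscript $0$. Choose $a\in(0,1/2)$ such that the left side of \eqref{small} is $O(\vartheta)$, where $\vartheta=n^{a-1/2}$. Under Assumption~\ref{A} every such $a$ is allowed. Note that $\gamma^0=\gamma+o(1)$.

\begin{proof}[Proof of Theorem~\ref{main}]
We may assume that $\gamma^0\le(1+\gamma_*)/2$ and $\|E\|\le C$. Put $\Sigma'=\Sigma+R$ and $P'=\Sigma'^{-1}$. By \eqref{small},
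\begin{equation}\label{prime}
\Sigma'\succ0,\qquad\|\Sigma^{1/2}(P'-P)\Sigma^{1/2}\|_F\le C\vartheta .
\end{equation}
Let $\Psi_t(\delta)$ be the left side minus the right side of the equation in \eqref{fix}. Its Jacobian is $I+V(G\circ G)$, where $G=(\tS+tI+D(\delta))^{-1}$. Every solution is nonnegative, and $\tS\succeq-CI$. So there is a constant $t_1$ such that, for $t\ge t_1$, the right side is a contraction of $[0,\infty)^n$ in the maximum norm. For these $t$ there is exactly one solution, and it is continuous in $t$.

\emph{Step 1: an approximate solution.} Fix $t\in[0,t_1]$. Let
\[
P_t=(\Sigma^0+tI)^{-1},\quad\Pi_t=P_t\circ P_t,\quad\delta_t=V^0\dg P_t,\quad F_t=E+tI+D(\delta_t).
\]
The Schur product theorem gives $\Pi_t\preceq\Pi^0$, so $\|\Pi_t^{1/2}V^0\Pi_t^{1/2}\|\le\gamma^0$. Thus Lemma~\ref{oracle} applies to $\Sigma^0+tI$. W.h.p., $\Sigma^0+F_t\succeq c\Sigma^0$. Since $\|P'^{1/2}-(P^0)^{1/2}\|=o(1)$, also $\Sigma'+F_t\succeq c\Sigma'\succeq cI$. The inverses of these two matrices are
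\[
G_t^0=(I+P^0F_t)^{-1}P^0,\qquad G_t=(I+P'F_t)^{-1}P' .
\]
As $(I+P^0F_t)^{-1}=I-G^0_tF_t$ is bounded, $\|G_t-G_t^0\|_F\le C\vartheta$.

Apply Lemma~\ref{oracle}(iii) with $B=nD(V^0e_i)$ and sum over $i$. On $\mathcal A_C$, the mean of $\|V^0\dg(G_t^0-P_t)\|^2$ is $O(n^{a-1})$. Together with \eqref{small}, this gives w.h.p.
\begin{equation}\label{res}
\|\Psi_t(\delta_t)\|\le C\vartheta .
\end{equation}

\emph{Step 2: the Jacobian.} Let
\[
K=G_t^0\circ G_t^0-\Pi_t(I-V^0\Pi_t)^{-1},\qquad X=(I-V^0\Pi_t)V^0K .
\]
For $B=D(x)$ and $B'=D(x')$, the variable $\mathcal E_2$ equals $x'{}\T Kx$. Taking $x=nV^0e_i$ and $x'=nV^0e_j$ and summing over $i,j$, we find $\|V^0KV^0\|_F\le n^{-1/2}$ w.h.p. Now
\begin{gather*}
(I-V^0\Pi_t)\big(I+V^0(G_t^0\circ G_t^0)\big)=I+X,\\
X^2=(I-V^0\Pi_t)\,V^0KV^0\,(I-\Pi_tV^0)K .
\end{gather*}
Hence $\|X\|\le C$ and $\|X^2\|=o(1)$, so $(I+X)^{-1}=(I-X)(I-X^2)^{-1}$ is bounded. The Jacobian $J_t=I+V(G_t\circ G_t)$ of $\Psi_t$ at $\delta_t$ differs from $I+V^0(G_t^0\circ G_t^0)$ by $O(\vartheta)$. By \eqref{twonorm}, $J_t^{-1}$ is bounded in both $\|\cdot\|$ and $\|\cdot\|_\infty$.

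\emph{Step 3: the curve of solutions.} As long as $\tS+tI+D(\delta)\succeq cI$, the map $\Psi$ is Lipschitz in $(t,\delta)$ for the maximum norm. So is its Jacobian, measured in either matrix norm, and so is $t\mapsto\delta_t$. All these constants are independent of $n$. Apply Steps 1 and 2 at the points of a sufficiently fine finite grid in $[0,t_1]$, independent of $n$. We obtain a constant $r>0$ such that, w.h.p.\ and for all $t\in[0,t_1]$:
\begin{itemize}
\item on $\{|\delta-\delta_t|_\infty\le r\}$, the matrix in \eqref{fix} is $\succeq cI$, and $\delta\mapsto\delta-J_t^{-1}\Psi_t(\delta)$ is $\frac12$-Lipschitz for both vector norms;
\item $|J_t^{-1}\Psi_t(\delta_t)|_\infty\le r/4$.
\end{itemize}
So this ball contains exactly one solution, at distance at most $r/2$ from its center. By the implicit function theorem, the solution is continuous in $t$. Any continuous curve of solutions agrees with it at $t_1$ and cannot leave the balls. Hence $\hat\delta$ exists, and \eqref{res} gives $\|\hat\delta-\delta_0\|\le C\vartheta$. Since $H\succeq cI$ and $H-\Sigma'$ is bounded, \eqref{m1} follows from \eqref{small}.

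\emph{Step 4: traces and determinant.} For generic matrices with $P=\Sigma^{-1}$, $G=(\Sigma+F)^{-1}$ and $T=F(I+PF)^{-1}$, we have $G-P=-PTP$. Hence
\begin{gather*}
\log\det(\Sigma+F)-\log\det\Sigma=\log\det(I+PF),\\
\tr((G-P)\Gamma)=-\tr(T\,P\Gamma P),\qquad\tr\big(((G-P)\Gamma)^2\big)=\tr\big((T\,P\Gamma P)^2\big).
\end{gather*}
Compare the triples $(\Sigma',E+D(\hat\delta),\Gamma)$ and $(\Sigma^0,F_0,\Gamma^0)$. All matrices on the right sides, and the inverse of $I+PF$, are bounded and change by $O(\vartheta)$ in Frobenius norm. So each of the three quantities changes by $O(\sqrt n\,\vartheta)=O(n^a)$. By \eqref{prime}, comparing $H$ with $\Sigma$ instead of $\Sigma'$ costs the same amount.

For the second triple we use Lemma~\ref{oracle}. All the following errors are $O(n^a)$ w.h.p. The first quantity is $\frac12(p^0)\T V^0p^0$, by (ii). The second is zero, by (iii) with $B=\Gamma^0$. The third is $n\varsigma^0(\Gamma^0)$: expand the square, and use $\mathcal E_2$ with $B=B'=\Gamma^0$ and $\mathcal E_1$ with $B=\Gamma^0P^0\Gamma^0$. Also $\varsigma^0(\Gamma^0)=\varsigma(\Gamma)+O(\vartheta)$. Finally, $\mathcal E_1$ with $B=D(\delta_0)$ gives
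\[
\hat\delta\T\dg H^{-1}=\delta_0\T\dg G_0^0+O(n^a)=(p^0)\T V^0p^0+O(n^a).
\]
This proves \eqref{m2}, \eqref{m3} and the last assertion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{pd}]
(i) Scaling does not change the $\zeta_{i,k}$, so $E/\rho$ is admissible. Lemma~\ref{oracle}(i), with $\Sigma$ a large multiple of $I$, gives $\|E\|\le C\rho$ w.h.p. Now use \eqref{small}.

(ii) Fix $\gamma_1\in(1/2,1)$, and put $t=(\gamma^0/\gamma_1)^{1/2}$. Then $\frac12+c\le t\le C$, with constants independent of $\gamma_1$. The pair $(\Sigma_1,V^0)$, where $\Sigma_1=t\Sigma^0$, has index $\gamma_1$. Let $\varsigma_1$ be its value of $\varsigma(\Sigma_1)$, and put
\[
D_1=D(V^0\dg\Sigma_1^{-1}),\qquad G=(\Sigma_1+E+D_1)^{-1},\qquad X=G\Sigma_1G\succeq0 .
\]
By Lemma~\ref{oracle}, w.h.p.\ and up to $o(1)$,
\[
\tfrac1n\tr(XG^{-1})=1,\qquad\tfrac1n\tr(X\Sigma_1)=1+\varsigma_1,\qquad\tfrac1n\tr(XD_1)=\varsigma_1 .
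\]
Since $\Sigma^0+E=G^{-1}+(1/t-1)\Sigma_1-D_1$, we obtain
\[
\tfrac1n\tr\big(X(\Sigma^0+E)\big)=t^{-1}\big(1-(2t-1)\varsigma_1\big)+o(1).
\]
By Lemma~\ref{size}, we can fix $\gamma_1$ so close to one that this is below $-c$. As $\tr(X\Sigma^0)\le Cn$, the matrix $I+(P^0)^{1/2}E(P^0)^{1/2}$ has an eigenvalue below $-c$. By \eqref{small}, it differs from $P^{1/2}\tS P^{1/2}$ by $o(1)$ in norm.
\end{proof}

\subsection{Proof of results in Section~\ref{s5}}

\begin{proof}[Proof of Theorem~\ref{lik}]
The form $Z\T(H^{-1}-P)Z$ has conditional mean $\tr((H^{-1}-P)\Gamma)$ and conditional variance $2\tr(((H^{-1}-P)\Gamma)^2)$. Apply \eqref{m2} and \eqref{m3}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{clt}]
We may take $\sigma_0=1$. Let $\xi=P^{1/2}Z$, which is standard normal given the matrices, and let $M=P^{1/2}HP^{1/2}$. Then $n\hat\sigma_n^2=\xi\T M^{-1}\xi$. By Theorem~\ref{main}, with probability tending to one, the spectrum of $M$ lies in $[c,C]$ and
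\[
\tr M^{-1}=n+o(\sqrt n),\qquad\tr M^{-2}=n\big(1+\varsigma(\Sigma)+o(1)\big).
\]
Lyapunov's central limit theorem, applied conditionally, proves (i).

Let $\Xi=P^{1/2}D(\hat\delta)P^{1/2}\succeq0$. By \eqref{m1}, $\tr\Xi=nb+o(\sqrt n)$ and $\|\Xi\|\le C\rho^2+o(1)$. If $\tS\succ0$, then $n(\check\sigma_n^2-\hat\sigma_n^2)=\xi\T Y\xi$, where
\[
Y=(M-\Xi)^{-1}-M^{-1}\succeq M^{-1}\Xi M^{-1}.
\]
The last matrix is bounded and has trace at least $c\tr\Xi$. Chebyshev's inequality proves (ii).

If $\rho\to0$, then $\|M-I\|$, $\|\Xi\|$ and $\|Y\|$ tend to zero in probability, by Theorem~\ref{pd}(i). Hence $\xi\T Y\xi=\tr Y+o_\PP(\sqrt n)$ and
\[
\tr Y=\int_0^1\tr\big(\Xi(M-s\Xi)^{-2}\big)\,\mathrm ds=(1+o_\PP(1))\tr\Xi .
\]
Since $\varsigma(\Sigma)\to0$ by Lemma~\ref{size}, (iii) follows from (i).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{multi}]
By Theorem~\ref{lik}, Lemma~\ref{size} and Chebyshev's inequality, there is $c_1>0$ such that
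\[
\sup_{\theta\in\Theta}\PP\big(|\tilde l_n(\theta)-l_n(\theta)|>n^{-1/2-c_1}\big)\le Cn^{-c_1}.
\]
Take $a<c_1/\dim\Theta$. With probability tending to one, the error is at most $n^{-1/2-c_1}$ at all nodes. The Lipschitz constant $\Lambda_n$ of
\[
\mathcal I_{a,k}\tilde l_n-l_n=\mathcal I_{a,k}(\tilde l_n-l_n)+(\mathcal I_{a,k}l_n-l_n)
\]
is therefore $O_\PP(n^{a-1/2-c_1}+n^{-ak})=o_\PP(n^{-1/2})$. Since $\tilde\theta_n$ minimizes the interpolant, with probability tending to one,
\[
c_0\|\tilde\theta_n-\hat\theta_n\|^2\le l_n(\tilde\theta_n)-l_n(\hat\theta_n)\le\Lambda_n\|\tilde\theta_n-\hat\theta_n\| .\qedhere
\]
\end{proof}

\subsection{Proof of results in Sections~\ref{s6} and~\ref{s7}}

\begin{proof}[Proof of Corollary~\ref{cor}]
The constants in \eqref{order} do not depend on $\varepsilon$. Choose $\rho_2$ so that $\rho\ge\rho_2$ forces $\gamma\ge1/2$. Choose $\rho_1\le1$ so that $\rho\le\rho_1$ forces $\gamma\le1/2$ and makes the bound in Theorem~\ref{pd}(i) less than $1/2$. The claims about $\tS$ follow from Theorem~\ref{pd}.

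If $\rho$ stays away from zero along a subsequence, then so do $b$ and $\varsigma(\Sigma)\ge b$. In that case $\check\sigma_n^2$ is inconsistent by Theorem~\ref{clt}(ii). The conditional limit theorem in the proof of Theorem~\ref{clt}(i) shows that $\hat\sigma_n^2$ is $\sqrt n$-consistent but not efficient.

If $\rho\to0$, then $\hat\sigma^2_n$ is efficient and $\check\sigma_n^2$ is consistent. By Theorem~\ref{clt}(iii) and \eqref{order}, $\check\sigma_n^2$ is efficient exactly when $\sqrt n\rho^2\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{coarse}]
The pair $(\Sigma+tI,\tS+tI)$ satisfies Assumption~\ref{A} with $\rho\le1/2$ and $\gamma\le1/4$. Apply Theorem~\ref{main} once with $\Gamma=\Sigma$ and once with $\Gamma=tI$, using the exponent $a/2$ in \eqref{m2}. W.h.p., both $\tr(H_t^{-1}\Sigma)$ and $n-t\tr H_t^{-1}$ equal $n_t+O(\sqrt{n_t})$. By \eqref{m1}, the conditional variance of $Z\T H_t^{-1}Z$ is $2\sigma_0^4\tr((H_t^{-1}\Sigma)^2)\le Cn_t$. Chebyshev's inequality completes the proof.
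\end{proof}

\end{document}
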